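\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\operatorname{op}}
\newcommand{\ladder}{\textsc{Ladder}}
\newcommand{\exact}{\textsc{ExactLadder}}
\newcommand{\ssg}{\textsc{SSG}}
\newcommand{\pure}{\textsc{Pure-Circuit}}
\newcommand{\problem}[3]{\begin{center}\fbox{\parbox{0.94\linewidth}{#1\\[2pt]
\textbf{Input:} #2\\ \textbf{Output:} #3}}\end{center}}

\title{The Computational Complexity of the Property Ladder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study competitive equilibrium in a housing market in which every agent owns one house and wants one house, the houses are ranked, and a higher rank is a normal good. When all agents share one piecewise-linear utility function, we prove that computing an exact equilibrium is polynomial-time equivalent to solving simple stochastic games. The equivalence already holds for Cobb--Douglas utility. Combined with a recently announced algorithm for stochastic games, it gives a polynomial-time algorithm for these markets. With two Cobb--Douglas utility functions, computing an approximate equilibrium is PPAD-complete. Finally, we give an additive, fully polynomial approximation scheme for ranked markets with a bounded number of utility functions and income effects of bounded strength. The approximation problem becomes PPAD-hard if either bound is dropped.
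\end{abstract}

\section{Introduction}
People who buy a house often pay for it by selling one. Their wealth then depends on the prices that the market has to determine. This feedback does not affect demand when utility is linear in money, and equilibrium reduces to an assignment problem \citep{ss71}. In a market without money, Top Trading Cycles finds an equilibrium \citep{ss74}. For the general case, with income effects, \citet{quinzii} and \citet{gale} proved that an equilibrium exists. \citet{lqt} showed that finding one is PPAD-complete in Gale's model, even for three identical agents. That model lets demand depend on prices almost arbitrarily. They asked whether hardness survives when preferences come from utility functions that increase in money and have no externalities, and which algorithms can approximate equilibria under income effects.

We address both questions in a standard model of housing economics, which we call the \emph{property ladder}. Houses are ranked, and a richer agent is willing to pay weakly more for each step up. Agents differ in their cash, in the house they own, and in their \emph{taste}, which is one of $k$ utility functions. With $k=1$, this is the finite version of the assignment model that \citet{mt} use to study house prices in US metropolitan areas. We measure the strength of income effects by a number $\kappa\ge1$, which bounds how much the marginal utility of money changes along the ladder. Quasilinear markets have $\kappa=1$.

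Our main result is that the ladder with one taste is a stochastic game in disguise. For piecewise-linear utility, computing an exact equilibrium is polynomial-time equivalent to computing the values of a simple stochastic game (Theorems~\ref{thm:to-ssg} and~\ref{thm:from-ssg}). The complexity of these games had been open since \citet{condon}. A recent preprint \citep{csg} gives a polynomial-time algorithm for a larger class of games, and through our reduction it solves the market in polynomial time. The converse reduction shows that there is no way around stochastic games: any polynomial-time algorithm for the market solves them, even if it handles only Cobb--Douglas utility and agents without debt.

A second taste changes the answer. Finding an approximate equilibrium is PPAD-complete for two Cobb--Douglas tastes that are consistent with the same ranking of houses (Theorem~\ref{thm:two}). So hardness does survive under monotone utility without externalities. With divisible goods, in contrast, Cobb--Douglas exchange economies are solved by linear algebra for any number of tastes \citep{eaves}.

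We also give two approximation algorithms that only ask agents to compare pairs of bundles. Let $n$ be the number of agents, $\eps$ the error in units of money, and $R$ the scale of the monetary data. For one taste, the first algorithm takes $n^{1+o(1)}$ steps whenever $\kappa R/\eps$ is at most quasi-polynomial in $n$ (Theorem~\ref{thm:fast}). For $k$ tastes, the second takes $(n\kappa R/\eps)^{O(k+k^2\log\kappa)}$ steps (Theorem~\ref{thm:scheme}). Table~\ref{tab:results} summarizes the resulting classification.

\begin{table}[t]
\centering
\begin{tabular}{l|cc}
\toprule
Tastes & $\kappa$ bounded & $\kappa$ unbounded\\
\midrule
$k=1$ & $n\cdot\mathrm{polylog}(nR/\eps)$ & exact problem equivalent to \ssg{}\\
fixed $k\ge2$ & $\mathrm{poly}(n,R/\eps)$ & PPAD-complete\\
$k$ unbounded & PPAD-complete (at $\kappa=8$) & PPAD-complete\\
\bottomrule
\end{tabular}
\caption{The complexity of equilibrium on a property ladder. The running times are for $\eps$-equilibria in the black-box model. The other entries are for piecewise-linear utilities, and PPAD-hardness holds with $R/\eps$ polynomial in $n$.}
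\label{tab:results}
\end{table}

The connection to games is easiest to see for Cobb--Douglas utility. In the cheapest equilibrium, the price of house $j+1$ is a weighted average of the price of house $j$ and the $j$-th smallest wealth. Averaging is a move of chance. Sorting wealth takes minima and maxima, which are the moves of two opposed players. Ownership leads from wealth back to prices and closes the cycles of the game. With a second taste, the price of a house can be set from the house \emph{above} it. That price falls when its buyers become richer, which supplies the negation needed for PPAD-hardness. Both algorithms use the fact that a short stretch of the ladder carries too little income effect to sustain feedback on its own.

Three lines of earlier work are closest to ours. The first concerns markets in which wealth does not depend on prices. \citet{dg} established their lattice structure, and \citet{abr} gave an approximation scheme for piecewise-linear utilities. These results do not cover the feedback through ownership. The second is the assignment approach to housing \citep{kaneko,mt,lps}. Sorting by wealth and the recursion between neighboring prices (Lemma~\ref{lem:sort} and Proposition~\ref{prop:local}) come from this literature, and we include proofs for completeness. The third concerns stochastic games and monotone or nonexpansive fixed points \citep{condon,zp,epry,sf}. We use its algorithms as subroutines. Our approximation scheme also uses the passage to a quasilinear economy at fixed utility levels, which is due to \citet{bjkt}.

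\paragraph{Organization.} Section~\ref{sec:model} defines the market. Section~\ref{sec:one} treats one taste and proves the equivalence with stochastic games. Section~\ref{sec:hard} proves PPAD-hardness, Section~\ref{sec:scheme} gives the approximation scheme, and Section~\ref{sec:conclusion} concludes.

\paragraph{Simple stochastic games.} A simple stochastic game has vertices $1,\dots,N$ and two sinks $\bot$ and $\top$. Each vertex $v$ has two successors $v',v''$ and an operation $\op_v\in\{\max,\min,\mathrm{avg}\}$. Accordingly, a token at $v$ is moved by player Max, by player Min, or by a fair coin. The \emph{value} $x_v$ is the probability of reaching $\top$ from $v$ under optimal play. The values satisfy
\[
x_\bot=0,\qquad x_\top=1,\qquad x_v=\op_v(x_{v'},x_{v''}),
\]
and are rationals with denominators $2^{O(N)}$ \citep{condon}. The game is \emph{stopping} if the token reaches a sink almost surely under all strategies. We write \ssg{} for the problem of computing the values of a stopping game. General games reduce to stopping ones \citep{condon}. Chance moves with arbitrary rational probabilities can be simulated by polynomially many fair coins \citep{zp}, so we may allow them, as well as rational terminal payoffs in $[0,1]$.

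\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is the maximum norm, and vector inequalities hold in each coordinate. The entries of a vector $w$ in increasing order are $w_{(1)}\le\dots\le w_{(n)}$. Each $w_{(j)}$ is a nondecreasing, $1$-Lipschitz function of $w$.

\section{The Property Ladder problem}\label{sec:model}
\subsection{The market}
There are $n$ agents and $n$ houses. Agent $i$ owns house $i$ and has cash $m_i\in\R$, where negative cash is debt. She has a taste $t(i)\in[k]$ and gets utility $u^{t(i)}(j,c)$ from house $j$ and money $c$. At prices $p\in\R^n$ her \emph{wealth} is $w_i(p)=m_i+p_i$. She \emph{demands} the houses $j$ that maximize $u^{t(i)}(j,w_i(p)-p_j)$.

A pair $(p,\pi)$, with $\pi$ a permutation of $[n]$, is an \emph{$\eps$-equilibrium} if
\[
u^{t(i)}\bigl(\pi(i),\,w_i(p)-p_{\pi(i)}+\eps\bigr)\ \ge\ u^{t(i)}\bigl(j,\,w_i(p)-p_j-\eps\bigr)\qquad\text{for all }i,j.
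\]
An \emph{equilibrium} is a $0$-equilibrium. Adding a constant to all prices has no effect.

We assume that each $u^t(j,\cdot)$ is an increasing bijection of $\R$. Define the \emph{compensation} $H^t_{jl}$ by $u^t(l,H^t_{jl}(c))=u^t(j,c)$, and let $h^t_j=H^t_{j,j+1}$. The market is a \emph{ladder} if there are $s_1,\dots,s_{n-1}\in(0,1]$ such that
\begin{equation}\label{eq:ladder}
s_j(c'-c)\ \le\ h^t_j(c')-h^t_j(c)\ \le\ c'-c\qquad\text{for all }t,\ j<n\text{ and }c<c'.
\end{equation}
The upper bound is normality: the amount $c-h^t_j(c)$ that an agent would pay for one step up is nondecreasing in her money. The lower bound limits how quickly this amount grows. We set
\[
\kappa=\frac1{s_1\cdots s_{n-1}},\qquad M=8n\kappa^2R,
\]
where $R\ge1$ is an upper bound on all $|m_i|$ and $|h^t_j(0)|$.

A taste is \emph{Cobb--Douglas} if $u(j,c)=q_jc$ with $0<q_1\le\dots\le q_n$. The usual exponents are absorbed in the qualities $q_j$. Here $h_j(c)=(q_j/q_{j+1})c$, so a single such taste has $\kappa=q_n/q_1$. A Cobb--Douglas agent with positive cash never demands a bundle with negative money, since she can keep her house. For such agents a ban on borrowing would not change the equilibria.

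\problem{\ladder{}}{A ladder market, rational bounds $s_1,\dots,s_{n-1}$ and $R$, and $\eps\in(0,\frac14)$.}{An $\eps$-equilibrium.}

Cash is always given in binary. In the \emph{black-box model}, a query asks whether taste $t$ weakly prefers $(j,c)$ to $(l,c')$, and a \emph{step} is a query or an arithmetic operation. Compensations can then be approximated by bisection. In the \emph{explicit model}, each $u^t(j,\cdot)$ is piecewise linear and its rational pieces are listed in the input.

\problem{\exact{}}{A ladder market with one taste, in the explicit model.}{An equilibrium with rational prices.}

\subsection{Bids and sorting}
The \emph{bid} $b^t_{jl}(x,w)=w-H^t_{jl}(w-x)$ is the price of $l$ at which an agent with wealth $w$ is indifferent between $l$ and house $j$ at price $x$. She weakly prefers $l$ exactly when its price is at most this bid. We write $b_j=b_{j,j+1}$, and omit $t$ when it is clear.

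\begin{lemma}\label{lem:bids}
For every taste the following hold.
\begin{enumerate}[(a)]
\item The bid $b_{jl}(x,w)$ is increasing in $x$. It is nondecreasing in $w$ if $j<l$ and nonincreasing in $w$ if $j>l$. Moreover, $b_{ll'}(b_{jl}(x,w),w)=b_{jl'}(x,w)$.
\item The map $b_j$ is $1$-Lipschitz, and $b_j(x+\delta-\gamma,w+\delta)\le b_j(x,w)+\delta-s_j\gamma$ for all $\delta$ and all $\gamma\ge0$.
\item The difference quotients of $H_{jl}$ lie in $[1/\kappa,\kappa]$, and $|H_{jl}(0)|\le n\kappa R$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $j<l$ we have $H_{jl}=h_{l-1}\circ\dots\circ h_j$. So its difference quotients lie in $[s_j\cdots s_{l-1},1]$, and $|H_{jl}(0)|\le nR$. Together with $H_{lj}=H_{jl}^{-1}$ and $H_{ll'}\circ H_{jl}=H_{jl'}$, this gives (a) and (c). The map $b_j$ is monotone and satisfies $b_j(x+\delta,w+\delta)=b_j(x,w)+\delta$, so it is $1$-Lipschitz. The inequality in (b) follows from the lower bound in \eqref{eq:ladder}.
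\end{proof}

\begin{lemma}\label{lem:sort}
Any equilibrium prices are supported by an assignment that houses the agents of each taste in order of wealth.
\end{lemma}
\begin{proof}
Suppose two agents of one taste, with wealth $w\le w'$, receive houses $l$ and $j$ respectively, where $j<l$. Then $p_l\le b_{jl}(p_j,w)\le b_{jl}(p_j,w')\le p_l$. So both agents are indifferent between the two houses and may swap. Finitely many swaps sort the assignment.
\end{proof}

\begin{lemma}\label{lem:box}
If $p\in[0,M]^n$, $p_l=0$ and $p_j=M$, then no agent demands $j$.
\end{lemma}
\begin{proof}
We show that agent $i$ strictly prefers $l$, that is, $H_{jl}(m_i+p_i-M)<m_i+p_i$. Lemma~\ref{lem:bids}(c) gives $H_{jl}(m_i)\le(n+1)\kappa R$. If $p_i\ge M/2$, the left side is at most $(n+1)\kappa R<M/2-R$. Otherwise it is at most $(n+1)\kappa R-M/(2\kappa)<-R$.
\end{proof}

Consider the prices in $[0,M]^n$ that have a zero entry. The subsets on which an agent demands each house are closed and cover this set. By Lemma~\ref{lem:box}, they satisfy the assumptions of \citet{gale}. For such markets, \citet{lqt} place the following problem in PPAD: find $(p,\pi)$ such that each agent $i$ demands $\pi(i)$ at some prices within $\ell_1$-distance $\eps$ of $p$. Such a pair is an $\eps$-equilibrium in our sense. Hence \ladder{} lies in PPAD in the explicit model.

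\section{Reductions between \exact{} and \ssg{}}\label{sec:one}
Throughout this section there is one taste, and equilibrium prices are normalized by $p_1=0$. We first describe the extreme equilibria as fixed points. We then give the two reductions and the black-box algorithm.

\subsection{Equilibria as fixed points}
\begin{proposition}\label{prop:local}
A vector $p$ is an equilibrium price vector if and only if
\begin{equation}\label{eq:local}
b_j\bigl(p_j,w_{(j)}(p)\bigr)\ \le\ p_{j+1}\ \le\ b_j\bigl(p_j,w_{(j+1)}(p)\bigr)\qquad\text{for all }j<n.
\end{equation}
In that case an agent with wealth $w_{(r)}(p)$ demands house $r$.
\end{proposition}
\begin{proof}
Necessity follows from Lemma~\ref{lem:sort}, since the residents of $j$ and $j+1$ do not want to change places. Conversely, assume \eqref{eq:local} and take an agent with wealth $w_{(r)}$. By Lemma~\ref{lem:bids}(a), she weakly prefers $j+1$ to $j$ when $j<r$, and $j$ to $j+1$ when $j\ge r$. So she demands $r$.
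\end{proof}

Define two maps $T^-,T^+:\R^n\to\R^n$ by sweeping up the ladder. Set $T^\pm(p)_1=0$ and
\[
T^-(p)_{j+1}=b_j\bigl(T^-(p)_j,\,w_{(j)}(p)\bigr),\qquad
T^+(p)_{j+1}=b_j\bigl(T^+(p)_j,\,w_{(j+1)}(p)\bigr).
\]

\begin{theorem}\label{thm:structure}
The maps $T^\pm$ are monotone contractions with factor $1-1/\kappa$. Their fixed points $p^-$ and $p^+$ are the least and the greatest equilibrium prices.
\end{theorem}
\begin{proof}
Let $T$ be either map. Suppose $p'_i\le p_i+\delta$ for all $i$, where $\delta\ge0$. Then $w_{(j)}(p')\le w_{(j)}(p)+\delta$. Induction on $j$ with Lemma~\ref{lem:bids}(b) gives
\begin{equation}\label{eq:contract}
T(p')_j\ \le\ T(p)_j+\delta-s_1\cdots s_{j-1}\,\delta .
\end{equation}
Taking $\delta=0$ shows monotonicity, and taking $\delta=\|p-p'\|$ shows contraction. Both fixed points satisfy \eqref{eq:local}. If $p$ is any equilibrium price vector, then \eqref{eq:local} and induction give $T^-(p)\le p\le T^+(p)$. Iterating the two monotone maps yields $p^-\le p\le p^+$.
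\end{proof}

\begin{lemma}\label{lem:stable}
We have $\|p^-\|\le M/4$. If $p_1=0$ and $|p_{j+1}-b_j(p_j,w_{(j)}(p))|\le\delta$ for all $j<n$, then $\|p-p^-\|\le n\kappa\delta$. This remains true if some of the $b_j$ are replaced by their truncations to $[-M,M]$.
\end{lemma}
\begin{proof}
Since each $b_j$ is $1$-Lipschitz, $\|T^-(p)-p\|\le n\delta$. Contraction then gives $\|p-p^-\|\le n\kappa\delta$. The vector $p=0$ satisfies the hypothesis with $\delta=2R$, so $\|p^-\|\le2n\kappa R\le M/4$. Truncation is monotone and $1$-Lipschitz, so it preserves \eqref{eq:contract}. It also leaves $p^-$ fixed, and the same argument applies.
\end{proof}

\subsection{The reduction to stochastic games}
\begin{theorem}\label{thm:to-ssg}
There is a polynomial-time reduction from \exact{} to \ssg{}. It returns the least equilibrium prices.
\end{theorem}
\begin{proof}
We first write each bid with minima, maxima and averages. The function $h_j$ is piecewise linear with polynomially many pieces. For a piece $\ell$ on $[\alpha,\beta]$, consider
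\[
\min\bigl\{\ell(c),\ h_j(\alpha)+(c-\alpha),\ h_j(\beta)+s_j(c-\beta)\bigr\},
\]
omitting any term that belongs to an infinite endpoint. By \eqref{eq:ladder}, this function equals $h_j$ on $[\alpha,\beta]$ and is at most $h_j$ elsewhere. So $h_j$ is the maximum of these functions over its pieces. It follows that
\[
b_j(x,w)=\min\max\bigl(\sigma x+(1-\sigma)w-\tau\bigr),
\]
where the minimum is over pieces and the maximum is over at most three lines $\sigma c+\tau$, with $\sigma\in(0,1]$. Let $C\ge1$ bound all $|\tau|$ and $|m_i|$. For a small rational $\lambda>0$, consider the discounted system
\begin{equation}\label{eq:discount}
p_1=0,\qquad \omega_i=(1-\lambda)p_i+m_i,\qquad
p_{j+1}=\min\max\Bigl((1-\lambda)\bigl(\sigma p_j+(1-\sigma)\omega_{(j)}\bigr)-\tau\Bigr).
\end{equation}

Compute the $\omega_{(j)}$ by a sorting network of $O(n^2)$ minima and maxima, and give each subexpression its own variable. Apart from $p_1=0$, every equation is now a minimum, a maximum, or of the form $X=(1-\lambda)Y+r$. Here $Y$ is a convex combination of variables and $|r|\le C$. Replace each variable $X$ by $\tilde X=\frac12+\frac{\lambda X}{2C}$. This preserves minima and maxima, and turns the last form into
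\[
\tilde X=(1-\lambda)\tilde Y+\lambda\Bigl(\frac12+\frac r{2C}\Bigr).
\]
This is the equation of a chance vertex that ends the game with probability $\lambda$ and a payoff in $[0,1]$. The variable $\tilde p_1$ is a terminal with payoff $\frac12$. Every cycle passes through such a chance vertex, so the game is stopping. Its values give a solution $p$ of \eqref{eq:discount}.

Let $Z=\|p\|$. We have $|\omega_i-w_i(p)|\le\lambda Z$ and $|\omega_i|\le Z+C$. So Lemma~\ref{lem:stable} applies with $\delta=\lambda(2Z+C)$. If $n\kappa\lambda\le\frac14$, it gives $Z\le M/4+Z/2+C/4$, and therefore
\[
\|p-p^-\|\le n\kappa\lambda(M+2C).
\]

It remains to round. Fix the order of wealth and the active piece of each $h_j$ at $p^-$. Then $p^-$ solves a rational linear system
\[
p_1=0,\qquad p_{j+1}=\sigma_jp_j+(1-\sigma_j)(m_{i_j}+p_{i_j})-\tau_j .
\]
This system is nonsingular. Indeed, in a nonzero solution of the homogeneous system, the first coordinate of largest absolute value would violate its equation, because $\sigma_j>0$. By Cramer's rule, the entries of $p^-$ have denominators bounded by a computable $D$ of polynomial bit length. Choose $\lambda$ of polynomial bit length so that $\|p-p^-\|<1/(2D^2)$, and recover $p^-$ by continued fractions. Sorting by wealth gives the assignment.
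\end{proof}

The preprint \citet{csg} approximates the values of a concurrent stochastic game to within $2^{-a}$, in time polynomial in $a$ and the size of the game. Simple stochastic games are a special case, and their exact values follow by rounding. The next statement is the only one in this paper that depends on that preprint.

\begin{corollary}
With the algorithm of \citet{csg}, \exact{} can be solved in polynomial time.
\end{corollary}

\subsection{The reduction from stochastic games}
We represent the value of each vertex by the price of a class of houses. Ownership encodes the edges of the game, and the market evaluates minima and maxima when it sorts agents by wealth.

\begin{theorem}\label{thm:from-ssg}
There is a polynomial-time reduction from \ssg{} to \exact{}. The markets it produces have Cobb--Douglas utility, positive cash and unique equilibrium prices.
\end{theorem}
\begin{proof}
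Take a stopping game with values $x$, and let $\lambda\in(0,1)$. Each price on a ladder depends on the one below it, so we work with the perturbed equations
\begin{equation}\label{eq:leak}
y_0=y_\bot=0,\qquad y_\top=1,\qquad y_v=\lambda y_{v-1}+(1-\lambda)\op_v(y_{v'},y_{v''})\quad(v\in[N]).
\end{equation}
They have a solution in $[0,1]^N$ by Brouwer's theorem.

This solution is close to $x$. Let Max move to a successor with the larger $y$, and Min to a successor with the smaller $x$. Then $y_v-x_v$ is at most $\lambda$ plus the expectation of $y-x$ at the next vertex. As the game is stopping, a sink is reached from any vertex within $N$ moves with probability at least $2^{-N}$. So the expected duration is at most $N2^N$, and $y_v-x_v\le\lambda N2^N$. Exchanging $x$ and $y$ gives $\|x-y\|\le\lambda N2^N$. We fix $\lambda=2^{-\Theta(N)}$ small enough that $x$ can be recovered from $y$ by rounding.

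\emph{Houses.} The houses come in classes of equal quality, ordered $0,1^-,1,2^-,2,\dots,N^-,N$. Put $F=4N$. Each class $v^-$ has two houses. Classes $0$ and $N$ have $F+1$ houses, and the other classes have $F+2$. The qualities are given by $q_0=1$, $q_{v-1}/q_{v^-}=r_v$ and $q_{v^-}/q_v=r'_v$, where
\[
(r_v,r'_v)=(\lambda,1),\qquad(1,\lambda),\qquad\Bigl(\frac{2\lambda}{1+\lambda},\frac{1+\lambda}2\Bigr)
\]
for $\op_v=\min$, $\max$ and $\mathrm{avg}$, respectively. In each case $r_vr'_v=\lambda$, and for all $z$ and $\alpha\le\beta$,
\begin{equation}\label{eq:gate}
r'_v\bigl(r_vz+(1-r_v)\alpha\bigr)+(1-r'_v)\beta=\lambda z+(1-\lambda)\op_v(\alpha,\beta).
\end{equation}
Let $L=4N\lambda^{-N}$ and $W_v=L+4v$. Define \emph{base prices} by
\[
P_0=0,\qquad P_{v^-}=r_vP_{v-1}+(1-r_v)W_v,\qquad P_v=r'_vP_{v^-}+(1-r'_v)W_v.
\]
By induction, all base prices are at most $(1-\lambda^N)W_N<L$.

\emph{Agents.} Each vertex $v$ has four \emph{gate agents}, two for each successor. If the successor is $a\in[N]$, its two agents own houses of class $a$ and have cash $W_v-P_a$. If it is a sink $a$, they own houses of class $0$ and have cash $W_v+y_a$. There are enough houses for this, since $F=4N$. For each $v=0,\dots,N$ there are also $F$ \emph{fillers}. The fillers own the remaining houses in any order. A filler of index $v$ has cash $W_v+2$ minus the base price of her house. There are $(N+1)F+4N$ agents and equally many houses. All cash is positive, and all numbers have polynomial bit length.

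\emph{Equilibrium.} Let $\alpha_v\le\beta_v$ be the numbers $y_{v'},y_{v''}$ in order. Consider the prices, constant on classes, given by
\[
p_v=P_v+y_v,\qquad p_{v^-}=P_{v^-}+r_vy_{v-1}+(1-r_v)\alpha_v .
\]
Each price exceeds its base by an amount in $[0,1]$. So the fillers of index $v$ have wealth in $[W_v+2,W_v+3]$. The gate agents of $v$ have wealth
\[
W_v+\alpha_v,\quad W_v+\alpha_v,\quad W_v+\beta_v,\quad W_v+\beta_v.
\]
When all agents are sorted by wealth, these four receive the last house of class $v-1$, the two houses of class $v^-$, and the first house of class $v$.

We claim that both inequalities in \eqref{eq:local} are equalities for every $j$. Inside a class this holds because $b_j(x,w)=x$. At a boundary between classes, the two neighboring residents have equal wealth, and the required equalities are
\[
p_{v^-}=r_vp_{v-1}+(1-r_v)(W_v+\alpha_v),\qquad p_v=r'_vp_{v^-}+(1-r'_v)(W_v+\beta_v).
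\]
The first holds by definition. The second follows from \eqref{eq:leak} and \eqref{eq:gate}. Thus $p$ is fixed by both $T^-$ and $T^+$. By Theorem~\ref{thm:structure} it is the only equilibrium price vector, and it reveals $y_v=p_v-P_v$.
\end{proof}

Given an equilibrium assignment in this market, the prices solve a system of linear inequalities. So \ssg{} even reduces to finding out who lives where.

\subsection{An almost linear algorithm}
The contraction bound for iterating $T^-$ gives a number of sweeps proportional to $\kappa$. We do better by reducing the dimension from $n$ to $\log_2\kappa$ and then applying the following result.

\begin{theorem}[\citealp{sf}]\label{thm:sf}
Let $d\ge2$ and $0<\delta\le\frac14$, and let $G:[0,1]^d\to[0,1]^d$ be $1$-Lipschitz. A point $y$ with $\|G(y)-y\|\le\delta$ can be found with $(\log\frac1\delta)^{O(\log^2d)}$ evaluations of $G$ and arithmetic operations.
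\end{theorem}

\begin{theorem}\label{thm:fast}
With one taste, \ladder{} can be solved in $n\Lambda^{O(\log^2d)}$ steps in the black-box model, where $\Lambda=\log_2(n\kappa R/\eps)$ and $d=2+\log_2\kappa$. The prices found are within $\eps$ of $p^-$.
\end{theorem}
\begin{proof}
Let $a_0=1$. As long as one exists, let $a_{r+1}$ be the least $j>a_r$ with $s_{a_r}\cdots s_{j-1}<\frac12$. The set of \emph{checkpoints} $A=\{a_1,a_2,\dots\}$ has at most $\log_2\kappa$ elements.

For $y\in[-M,M]^A$, let $S_y$ be the sweep $T^-$ modified to set each coordinate $j\in A$ to $y_j$ and continue from that value. The induction for \eqref{eq:contract} restarts at each checkpoint, so $S_y$ is a contraction with factor $\frac12$. Its fixed point $p(y)$ has norm at most $2\|S_y(0)\|\le2(M+2nR)\le4M$.

Put $\delta=\eps/(26n^2\kappa)$. Let $\hat h_j(c)=\delta\lfloor h_j(c)/\delta\rfloor$ at multiples $c$ of $\delta$, and interpolate linearly. Then $\hat h_j$ is nondecreasing, $1$-Lipschitz and within $2\delta$ of $h_j$. At arguments of size $O(M)$, bisection evaluates it exactly in $O(\Lambda)$ steps. The bids $\hat b_j(x,w)=w-\hat h_j(w-x)$ are again $1$-Lipschitz, and the sweep $\hat S_y$ that uses them is within $2n\delta$ of $S_y$. So a fixed number $O(\Lambda)$ of iterations of $\hat S_y$, starting at $0$, gives a vector $\hat p(y)$ with $\|\hat p(y)-p(y)\|\le5n\delta$.

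For $j+1\in A$, let $G(y)_{j+1}$ be the truncation to $[-M,M]$ of $\hat b_j\bigl(\hat p(y)_j,w_{(j)}(\hat p(y))\bigr)$. The map $G$ is a composition of $1$-Lipschitz operations, and one evaluation takes $O(n\Lambda^2)$ steps. After rescaling, and padding to dimension two if necessary, Theorem~\ref{thm:sf} gives $y$ with $\|G(y)-y\|\le\delta$.

The vector $p(y)$ satisfies the equations of $p^-$ exactly away from the checkpoints. At the checkpoints it satisfies the truncated equations up to $\delta+2\delta+5n\delta\le8n\delta$. By Lemma~\ref{lem:stable}, the prices $p=\hat p(y)$ satisfy $\|p-p^-\|\le13n^2\kappa\delta=\eps/2$. Assign the houses in order of wealth at $p$. The resident of house $r$ then has wealth within $\eps/2$ of $w_{(r)}(p^-)$, and an agent with the latter wealth demands $r$ at $p^-$. So we have an $\eps$-equilibrium.
\end{proof}

\section{PPAD-hardness of \ladder{}}\label{sec:hard}
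\begin{theorem}\label{thm:two}
In the explicit model, \ladder{} is PPAD-complete in each of the following cases:
\begin{enumerate}[(i)]
\item there are two tastes, both Cobb--Douglas, and all cash is positive;
\item there are two tastes, both Cobb--Douglas, and $R/\eps$ is polynomial in $n$;
\item the number of tastes is unrestricted, $\kappa=8$, and $R/\eps$ is polynomial in $n$.
\end{enumerate}
\end{theorem}
Membership was shown in Section~\ref{sec:model}. One reduction proves hardness in all three cases.

\subsection{The \pure{} problem}
An instance of \pure{} consists of nodes and gates, with each node the output of exactly one gate. A solution gives each node a value in $\{0,1,*\}$ subject to two rules. A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$. A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$, and both equal the input if the input lies in $\{0,1\}$. Finding a solution is PPAD-complete \citep{dfhm}.

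We use a version with real values. A \emph{threshold circuit} has gates $v\in[N]$, each with inputs $v',v''\in[N]$ and a threshold $\theta_v\in\{\frac13,\frac12,\frac23\}$. A solution is a vector $x\in\R^N$ with
\begin{equation}\label{eq:circuit}
\max(x_{v'},x_{v''})\le\theta_v-\tfrac18\ \Rightarrow\ x_v\ge0.9,\qquad
\max(x_{v'},x_{v''})\ge\theta_v+\tfrac18\ \Rightarrow\ x_v\le0.1 .
\end{equation}
Finding a solution is PPAD-hard. To see this, read $x_v\le0.1$ as $0$, read $x_v\ge0.9$ as $1$, and read anything else as $*$. A gate with threshold $\frac12$ is then a NOR gate, and it negates when its inputs coincide. For PURIFY, feed the input to one gate with threshold $\frac13$ and one with threshold $\frac23$, and negate both results. One output is in $\{0,1\}$ because every real number is at least $\frac13+\frac18$ or at most $\frac23-\frac18$.

\subsection{The market for a circuit}
Fix a threshold circuit. There are $2N$ classes of identical houses. Gate $v$ has a \emph{signal class} $2v-1$ and an \emph{anchor class} $2v$. Taste~1 gives class $l$ the quality $8^l$. Taste~2 gives it the quality $8^l$ if $l$ is even and $8^{l-1}$ if $l$ is odd. Agents of taste~2 will skip the signal classes and tie the anchor prices together. For a parameter $L\ge0$, set
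\[
W_l=L+900\,l,\qquad P_0=0,\qquad P_l=\tfrac18P_{l-1}+\tfrac78W_l .
\]

We describe an agent by her taste, the class $o$ of her house, a \emph{base wealth} $W$ and two \emph{target} classes. Her cash is $W-P_o$. Each class has as many houses as owners. Let $K=11N+1$. Gate $v$ has the following agents of taste~1, all with targets $2v-1$ and $2v$ and with $W=W_{2v}+a$.
\begin{center}
\begin{tabular}{llll}
\toprule
Role & Number & Class owned & $a$\\
\midrule
sellers & $K$ & $2v-1$ & $-8/7$\\
buyers & $K$ & $2v$ & $0$\\
readers & $4$ & two own $2v'-1$, two own $2v''-1$ & $-\theta_v-1/14$\\
leavers & $3$ & $2v-1$ & $1$\\
entrants & $r_v$ & $2v$ & $-1$\\
\bottomrule
\end{tabular}
\end{center}
Here $r_v$ is the number of readers in the whole market who own a house of class $2v-1$. For $v\ge2$, gate $v$ also has $2K$ \emph{links}. They have taste~2, targets $2v-2$ and $2v$, and $W=W_{2v}-100$. Each of their two targets is owned by $K$ of them.

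We call sellers, buyers and links \emph{dealers}. Every dealer owns one of her targets. Exactly $11N$ agents are not dealers.

\begin{lemma}\label{lem:gadget}
Consider an agent of gate $v$ with base wealth $W$, and write $u(l,c)$ for her utility from a house of class $l$ and money $c$.
\begin{enumerate}[(a)]
\item If $l'$ is a target and $l$ is not, then $u(l,W-P_l+5)<u(l',W-P_{l'}-5)$.
\item If she is not a link, then $u(2v,W-P_{2v}+\alpha)-u(2v-1,W-P_{2v-1}+\beta)$ has the sign of $7a+8\alpha-\beta$.
\item If she is a dealer who owns $o$ and whose other target is $o'$, then $u(o',W-P_{o'}+g)=u(o,W-P_o)$, where $g=1$ for sellers and $g=0$ otherwise. Her utilities at $o$ and $o'$ are linear, with slopes within a factor $64$ of each other.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $U_l=8^l(W-P_l)$ for $0\le l\le2N$. Then
\[
U_l-U_{l-1}=\tfrac78\,8^l\,(W-W_l).
\]
This gives (b), and hence (c) for sellers and buyers. For a link, $W-W_{2v}=-100$ and $W-W_{2v-1}=800$. So $U_{2v}=U_{2v-2}$, which is (c).

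For (a), let $q_l$ be her quality of class $l$. It suffices to show that $u(l',W-P_{l'})-u(l,W-P_l)$ exceeds $10\max(q_l,8^{2v})$.

For taste~1 we have $|a|\le2$, so $|U_{2v}-U_{2v-1}|\le2\cdot8^{2v}$. If $l>2v$, then $U_{2v}-U_l\ge\frac78\cdot898\cdot8^l$. If $l<2v-1$, then $U_{2v-1}-U_l\ge\frac7{64}\cdot898\cdot8^{2v}$. Both bounds suffice.

For a link, first let $l$ be even, allowing $l=0$. The gap is at least $\frac78\cdot900\cdot8^l$ if $l>2v$. It is at least $\frac78\cdot900\cdot8^{2v-2}>12\cdot8^{2v}$ if $l<2v-2$. Now let $l$ be odd. Since $P_{l-1}\le W_{l-1}$, we have $P_l-P_{l-1}\ge\frac78\cdot900$, and so
\[
u(l,W-P_l)\le U_{l-1}-\tfrac78\cdot900\cdot8^{l-1}.
\]
If $l-1$ is not a target, the bound for $l-1$ carries over. If it is a target, then $q_l\le8^{2v}$ and the gap again exceeds $12\cdot8^{2v}$.
\end{proof}

\subsection{Recovering a solution}
Let $\eps=1/(40000N^2)$ and fix an $\eps$-equilibrium. Prices within a class differ by at most $2\eps$, since the resident of a dearer house could take a cheaper one. Let $z_l$ be the lowest price in class $l$ minus $P_l$, and shift all prices so that $z_2=0$. An agent who owns class $o$ and receives class $l$ satisfies
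\begin{equation}\label{eq:choice}
u(l,\,W-P_l+z_o-z_l+3\eps)\ \ge\ u(l',\,W-P_{l'}+z_o-z_{l'}-3\eps)\qquad\text{for all }l'.
\end{equation}

\begin{lemma}\label{lem:pin}
For every $v$, we have $|z_{2v}|\le0.01$ and $-0.01\le z_{2v-1}\le1.01$. Every agent receives one of her targets.
\end{lemma}
\begin{proof}
Consider a dealer who owns $o$ and has other target $o'$. By \eqref{eq:choice} and parts (a) and (c) of Lemma~\ref{lem:gadget},
\begin{equation}\label{eq:dealer}
\begin{aligned}
z_o-z_{o'}&\le g+200\eps&&\text{if she stays in class }o,\\
z_o-z_{o'}&\ge g-200\eps&&\text{if she moves to class }o',\\
z_o-z_l&>4&&\text{if she moves to any other class }l.
\end{aligned}
\end{equation}
We claim that $z_o-z_{o'}\le g+1/(100N)$ for each group of $K$ identical dealers. This is clear if one of them stays, so suppose that all of them move.

Form a multigraph on the classes, with an arc for each agent who changes class, from the class she owns to the class she receives. In-degrees equal out-degrees, so the arcs split into simple cycles. The $K$ arcs of our group leave the same class, so they lie on different cycles. As $K>11N$, one of these cycles contains only dealers. Around this cycle the drops in $z$ sum to zero, and each is at least $-200\eps$ by \eqref{eq:dealer}. The cycle has at most $2N$ arcs, so each drop is at most $400N\eps=1/(100N)$. By the last line of \eqref{eq:dealer}, the member of our group on the cycle moves to $o'$. This proves the claim.

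Applied to the links, the claim gives $|z_{2v}-z_{2v-2}|\le1/(100N)$. Applied to buyers and sellers, it gives $-1/(100N)\le z_{2v-1}-z_{2v}\le1+1/(100N)$. The stated bounds follow. In particular, $|z_o-z_l|+3\eps<5$ for all classes $o$ and $l$. By \eqref{eq:choice} and Lemma~\ref{lem:gadget}(a), every agent receives a target.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We show that $x_v=z_{2v-1}$ satisfies \eqref{eq:circuit}. For a reader, leaver or entrant of gate $v$ who owns class $o$, put
\[
D=7(a+z_o)+z_{2v-1}-8z_{2v}.
\]
By \eqref{eq:choice} and Lemma~\ref{lem:gadget}(b), she receives the signal class if $D<-27\eps$ and the anchor class if $D>27\eps$. Lemma~\ref{lem:pin} gives $-0.09\le z_{2v-1}-8z_{2v}\le1.09$. So all entrants receive the signal class and all leavers receive the anchor class. A reader has $D<-0.28$ if $z_o\le\theta_v-\frac18$, and $D>0.28$ if $z_o\ge\theta_v+\frac18$.

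Let $X$ be the number of readers of gate $v$ who receive its signal class. This class has $K+3+r_v$ houses. Its residents are these $X$ readers, the $r_v$ entrants, the sellers who stay and the buyers who move. Hence
\[
X-3=\#\{\text{sellers of }v\text{ who move}\}-\#\{\text{buyers of }v\text{ who move}\}.
\]
If both inputs are at most $\theta_v-\frac18$, then $X=4$. So a seller moves, and \eqref{eq:dealer} gives $x_v\ge z_{2v}+1-200\eps\ge0.9$. If some input is at least $\theta_v+\frac18$, then $X\le2$. So a buyer moves, and $x_v\le z_{2v}+200\eps\le0.1$. This proves \eqref{eq:circuit}.

The market has $O(N^2)$ agents. For (ii), take $L=0$, so that $R=O(N)$. For (i), take $L=1800N\cdot8^{2N}$. Then every $P_l$ is at most $(1-8^{-2N})W_{2N}<L$, while every base wealth exceeds $L$.

For (iii), note that the argument used preferences only through Lemma~\ref{lem:gadget}. Keep the agents, their houses and their targets. Set all $P_l=0$, and let the base wealth be $a$, or $0$ for links. Let $q_l=1$ on signal classes and $q_l=8$ on anchor classes. Give an agent utility $q_lc$ at her targets and $q_lc-200$ elsewhere. Part (a) of Lemma~\ref{lem:gadget} holds because $56-200<-56$, and parts (b) and (c) are immediate. With all signal classes placed below all anchor classes, the market is a ladder with $\kappa=8$ and $R=200$.
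\end{proof}

\section{An approximation scheme for \ladder{}}\label{sec:scheme}
The markets of Section~\ref{sec:hard} have either many tastes or strong income effects. We now show that hardness at inverse-polynomial accuracy needs one of the two.

\begin{theorem}\label{thm:scheme}
In the black-box model, \ladder{} with $k$ tastes can be solved in $(n\kappa R/\eps)^{O(k+k^2\log\kappa)}$ steps.
\end{theorem}

We cut the ladder into a few blocks and guess a few numbers for each block. For the right guess, an equilibrium is the fixed point of a contraction that solves one assignment problem per block.

\subsection{Assignment problems at fixed utility levels}
Take equally many agents and houses, costs $e_{ij}$ and reserve prices $\rho_j$. Call a price vector $y$ \emph{clearing} if some bijection gives each agent $i$ a house that minimizes $e_{ij}+y_j$. We recall some standard facts \citep{ss71,leonard}. For any bijection $\pi$ of minimum cost, the clearing vectors are the solutions of the difference constraints $e_{i\pi(i)}+y_{\pi(i)}\le e_{ij}+y_j$. So there is a least clearing vector $\varphi(e,\rho)$ with $\varphi(e,\rho)\ge\rho$. Taking longest paths in these constraints gives
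\[
\varphi(e,\rho)_j=\max_l\bigl(\rho_l+\mathrm{OPT}-\mathrm{OPT}_{lj}\bigr).
\]
Here $\mathrm{OPT}$ is the minimum cost, and $\mathrm{OPT}_{lj}$ is the minimum cost when house $l$ is replaced by a copy of $j$. Thus $\varphi$ is computable in polynomial time. It is $1$-Lipschitz in $\rho$ and $2n$-Lipschitz in $e$.

For prices $p$ in our market, let
\[
e_{ij}(p)=\max_lH^{t(i)}_{lj}\bigl(w_i(p)-p_l\bigr).
\]
This is the money that agent $i$ needs in house $j$ to be as well off as with her best choice. So $e_{ij}(p)+p_j\ge w_i(p)$, with equality exactly when she demands $j$.

\begin{lemma}\label{lem:minimal}
There is an equilibrium price vector $p^*\in[0,M]^n$ with $p^*=\varphi(e(p^*),0)$.
\end{lemma}
\begin{proof}
By Brouwer's theorem, there is $p\in[0,M]^n$ with $p_j=\min(M,y_j)$ for all $j$, where $y=\varphi(e(p),0)$. By minimality $y$ has a zero entry, and so does $p$.

Suppose $y_j\ge M$, and let $i$ receive $j$ in a bijection that clears at $y$. By Lemma~\ref{lem:box}, at $p$ she demands some house $l$ with $p_l<M$, so $p_l=y_l$. Then
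\[
e_{ij}(p)+p_j\le e_{ij}(p)+y_j\le e_{il}(p)+y_l=w_i(p).
\]
So she also demands $j$, which contradicts Lemma~\ref{lem:box}. Hence $p=y$. This vector is clearing for $e(p)$, which means that it is an equilibrium price vector.
\end{proof}

\subsection{Blocks}
For $l<l'$, call $\sum_{j=l}^{l'-1}(1-s_j)$ the \emph{length} of the pair $l,l'$. The whole ladder has length at most $\ln\kappa$. Cut it greedily into intervals, called \emph{blocks}, each of length at most $1/(8k)$. Every block but the last, together with the step that follows it, has length more than $1/(8k)$. So there are at most $1+8k\ln\kappa$ blocks.

Consider a block $B$ with lowest house $a$, and $|B|$ agents with given tastes. We describe the utility level of agent $i$ by the money $c_i$ that she would need in house $a$. Let
\[
\psi_B(c,\rho)=\varphi(e,\rho),\qquad\text{where }e_{ij}=H^{t(i)}_{aj}(c_i)\text{ for }j\in B.
\]
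The next lemma is the key to the scheme. Its constant does not depend on the size of the block.

\begin{lemma}\label{lem:block}
For all $c$, $c'$ and $\rho$, we have $\|\psi_B(c,\rho)-\psi_B(c',\rho)\|\le\frac18\|c-c'\|$.
\end{lemma}
\begin{proof}
For $l<l'$ in $B$, let $f^t_{ll'}=H^t_{al}-H^t_{al'}=(\mathrm{id}-H^t_{ll'})\circ H^t_{al}$. This function is nondecreasing. Its Lipschitz constant is at most $1-s_l\cdots s_{l'-1}$, and hence at most the length of $l,l'$.

Move linearly from $c$ to $c'$ over the time interval $[0,1]$. The costs $e$ and the prices $y=\psi_B$ are Lipschitz in time. Say that $i$ \emph{chooses} $l$ if $l$ minimizes $e_{il}+y_l$. A Lipschitz function has derivative zero at almost every point of its zero set. So at almost every time the derivative $\dot y$ exists and has two properties:
\begin{enumerate}[(1)]
\item if $y_l=\rho_l$, then $\dot y_l=0$;
\item if some agent chooses both $l$ and $l'$, then $|\dot y_l-\dot y_{l'}|$ is at most $\|c-c'\|$ times the length of $l,l'$.
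\end{enumerate}
Fix such a time, with current levels $\bar c$. Join two houses by an edge of taste $t$ if an agent of that taste chooses both. Every component of this graph contains a house with $y_l=\rho_l$. Otherwise we could lower all prices in the component by the same small amount and keep them clearing.

Suppose $i$ chooses $l$ and $l'$, and an agent $i'$ of the same taste chooses $j$, where $l<j<l'$. If $\bar c_{i'}\le\bar c_i$, then $y_j-y_l\le f_{lj}(\bar c_{i'})\le f_{lj}(\bar c_i)$. If $\bar c_{i'}\ge\bar c_i$, then $y_{l'}-y_j\ge f_{jl'}(\bar c_{i'})\ge f_{jl'}(\bar c_i)$. In both cases $i$ also chooses $j$.

The components are therefore unchanged if we keep an edge of taste $t$ only when its ends are consecutive among the houses chosen by that taste. The remaining edges have total length at most $1/(8k)$ for each taste, and at most $\frac18$ altogether. Following a simple path to a house at its reserve price, (1) and (2) give $\|\dot y\|\le\frac18\|c-c'\|$. Integrating over time proves the lemma.
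\end{proof}

\subsection{The algorithm}
Fix $p^*$ from Lemma~\ref{lem:minimal}, and an assignment $\pi^*$ that is sorted as in Lemma~\ref{lem:sort}. For each taste that is present in a block, call a poorest and a richest resident of that taste \emph{boundary agents}. A \emph{guess} specifies the number of residents of each taste in each block. It also specifies the house $l$, the price $x$ of that house and the wealth $w$ of each boundary agent. We only consider counts that add up to the correct totals for each block and each taste.

A guess defines a map $\Phi:\R^n\to\R^n$ as follows.
\begin{enumerate}
\item For $j\in B$, let $\rho_j$ be the maximum of $0$ and the bids $b^t_{lj}(x,w)$ of all boundary agents of other blocks.
\item Given $p$, sort the agents of each taste by wealth. Distribute them over the blocks, from the bottom up, according to the guessed counts.
\item For an agent $i$ placed in block $B$ with lowest house $a$, let $c_i=\max_{l\in B}H^{t(i)}_{la}(w_i(p)-p_l)$. Set $\Phi(p)_B=\psi_B(c,\rho_B)$.
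\end{enumerate}

\begin{lemma}\label{lem:phi}
For every guess, $\Phi$ is a contraction with factor $\frac12$. For the guess that describes $(p^*,\pi^*)$ exactly, its fixed point is $p^*$.
\end{lemma}
\begin{proof}
Index the agents in step~3 by taste and rank of wealth, so that the indices in each block do not depend on $p$. Wealth at a given rank is $1$-Lipschitz in $p$. The compensation $H_{la}$ is $\frac87$-Lipschitz, since $s_a\cdots s_{l-1}\ge\frac78$. So $c$ is $\frac{16}7$-Lipschitz in $p$. By Lemma~\ref{lem:block}, $\Phi$ is $\frac27$-Lipschitz.

Now take the exact guess, and write $e^*=e(p^*)$ and $w_i=w_i(p^*)$. Fix a block $B$ and let $y=\Phi(p^*)_B$. With ties broken as in $\pi^*$, step~2 places in $B$ exactly its residents. Each of them demands a house in $B$, so the costs used in step~3 are the $e^*_{ij}$.

Let $\beta_{ij}=w_i-e^*_{ij}$. This is the bid of agent $i$ for house $j$, starting from her equilibrium bundle. We have $\beta_{ij}\le p^*_j$, and therefore $\rho\le p^*$. As $p^*_B$ is clearing within the block, $y\le p^*_B$.

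For the reverse inequality, we first show that $\beta_{ij}\le\rho_j$ whenever $j\in B$ and $i$ lives outside $B$. Suppose that $i$ lives below $B$. Let $i'$ be the richest boundary agent of her taste in her block, and let $l=\pi^*(i')$, so that $l<j$. By Lemma~\ref{lem:bids}(a),
\[
\beta_{ij}=b_{lj}(\beta_{il},w_i)\le b_{lj}(p^*_l,w_{i'})\le\rho_j .
\]
If $i$ lives above $B$, the same calculation works with the poorest boundary agent.

Now replace $p^*_B$ by $y$, and reassign the residents of $B$ by a bijection that clears at $y$. We check that the new vector is clearing for $e^*$ in the whole market. An outsider $i$ has cost plus price equal to $w_i$ at her assigned house. At any $j\in B$ she faces $e^*_{ij}+y_j\ge e^*_{ij}+\beta_{ij}=w_i$, so her house is still optimal. A resident $i$ of $B$ receives a best house within $B$. Its cost plus price is at most $w_i$, because $y\le p^*_B$, and no house outside $B$ does better. So the new vector is nonnegative and clearing. Since $p^*=\varphi(e^*,0)$, we get $y\ge p^*_B$.
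\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
Let $\delta=\eps/(24\kappa)$. Enumerate all guesses whose prices and wealth levels are multiples of $\delta$ in $[-2M,2M]$. There are $O(k+k^2\log\kappa)$ pairs of a taste and a block, so there are $(nM/\delta)^{O(k+k^2\log\kappa)}$ guesses.

For each guess, start at $0$ and apply $\Phi$ a total of $\lceil\log_2(16M/\eps)\rceil$ times, each time with error at most $\eps/16$. This takes polynomially many steps, because compensations can be approximated by bisection and $\varphi$ is Lipschitz. Then test by bipartite matching whether the resulting prices are part of an $\eps$-equilibrium. Output the first one found.

It remains to show that some guess succeeds. Round the exact guess to the grid. By Lemma~\ref{lem:bids}(c), each reserve price changes by at most $3\kappa\delta$, and so does $\Phi$. By Lemma~\ref{lem:phi}, the new fixed point is within $6\kappa\delta=\eps/4$ of $p^*$. The iteration ends within $\eps/4$ of that fixed point. Its result $p$ thus satisfies $\|p-p^*\|\le\eps/2$, and $(p,\pi^*)$ is an $\eps$-equilibrium.
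\end{proof}

\section{Conclusion}\label{sec:conclusion}
On a property ladder, the difficulty of finding an equilibrium depends on the number of tastes and on the strength of income effects. With one piecewise-linear taste, the exact problem is equivalent to simple stochastic games. With two Cobb--Douglas tastes, the approximate problem is PPAD-complete. When both parameters are bounded, there is a fully polynomial additive approximation scheme.

We leave three questions open. First, can an exact equilibrium be found in polynomial time for piecewise-linear utilities when $k\ge2$ and $\kappa>1$ are fixed? Second, for fixed $k$ our scheme is quasi-polynomial in $\kappa$. Is there a scheme that is polynomial in $\kappa$? Third, hard borrowing limits can destroy equilibrium, although it exists for generic cash endowments under broad assumptions \citep{mtam}. Does the connection to stochastic games extend to ladders with such limits?

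\begin{thebibliography}{99}
\bibitem[Arunachaleswaran et~al.(2019)]{abr} E.~R. Arunachaleswaran, S.~Barman and N.~Rathi. Fully polynomial-time approximation schemes for fair rent division. In \emph{SODA}, 2019. arXiv:1807.04163.
\bibitem[arXiv:2612.28612(2026)]{csg} \emph{Approximating the values of concurrent stochastic games in polynomial time}. Preprint, arXiv:2612.28612, 2026.
\bibitem[Baldwin et~al.(2023)]{bjkt} E.~Baldwin, R.~Jagadeesan, P.~Klemperer and A.~Teytelboym. The equilibrium existence duality. \emph{Journal of Political Economy}, 131, 2023.
\bibitem[Condon(1992)]{condon} A.~Condon. The complexity of stochastic games. \emph{Information and Computation}, 96, 1992.
\bibitem[Deligkas et~al.(2022)]{dfhm} A.~Deligkas, J.~Fearnley, A.~Hollender and T.~Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. In \emph{FOCS}, 2022.
\bibitem[Demange and Gale(1985)]{dg} G.~Demange and D.~Gale. The strategy structure of two-sided matching markets. \emph{Econometrica}, 53, 1985.
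\bibitem[Eaves(1985)]{eaves} B.~C. Eaves. Finite solution of pure trade markets with Cobb--Douglas utilities. \emph{Mathematical Programming Study}, 23, 1985.
\bibitem[Etessami et~al.(2020)]{epry} K.~Etessami, C.~Papadimitriou, A.~Rubinstein and M.~Yannakakis. Tarski's theorem, supermodular games, and the complexity of equilibria. In \emph{ITCS}, 2020.
\bibitem[Gale(1984)]{gale} D.~Gale. Equilibrium in a discrete exchange economy with money. \emph{International Journal of Game Theory}, 13, 1984.
\bibitem[Kaneko(1983)]{kaneko} M.~Kaneko. Housing markets with indivisibilities. \emph{Journal of Urban Economics}, 13, 1983.
\bibitem[Landvoigt et~al.(2015)]{lps} T.~Landvoigt, M.~Piazzesi and M.~Schneider. The housing market(s) of San Diego. \emph{American Economic Review}, 105, 2015.
\bibitem[Leonard(1983)]{leonard} H.~B. Leonard. Elicitation of honest preferences for the assignment of individuals to positions. \emph{Journal of Political Economy}, 91, 1983.
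\bibitem[Lock et~al.(2024)]{lqt} E.~Lock, Z.~Qiu and A.~Teytelboym. The computational complexity of the housing market. arXiv:2402.08484, 2024.
\bibitem[M\"a\"att\"anen and Tervi\"o(2014)]{mt} N.~M\"a\"att\"anen and M.~Tervi\"o. Income distribution and housing prices: An assignment model approach. \emph{Journal of Economic Theory}, 151:381--410, 2014.
\bibitem[Manjunath and Tamura(2026)]{mtam} V.~Manjunath and Y.~Tamura. Indivisibilities and budget constraints: Generic existence of competitive equilibrium, and lessons along the way. arXiv:2612.28499, 2026.
\bibitem[Quinzii(1984)]{quinzii} M.~Quinzii. Core and competitive equilibria with indivisibilities. \emph{International Journal of Game Theory}, 13, 1984.
\bibitem[Shapley and Scarf(1974)]{ss74} L.~Shapley and H.~Scarf. On cores and indivisibility. \emph{Journal of Mathematical Economics}, 1, 1974.
\bibitem[Shapley and Shubik(1971)]{ss71} L.~Shapley and M.~Shubik. The assignment game I: The core. \emph{International Journal of Game Theory}, 1, 1971.
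\bibitem[Soleymani and Farina(2026)]{sf} A.~Soleymani and G.~Farina. A quasipolynomial algorithm for $\ell_\infty$ contractions. arXiv:2610.30122, 2026.
\bibitem[Zwick and Paterson(1996)]{zp} U.~Zwick and M.~Paterson. The complexity of mean payoff games on graphs. \emph{Theoretical Computer Science}, 158, 1996.
\end{thebibliography}
\end{document}
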